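# The Price of Tractable Projections in Relative Entropy Model Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Entropy Model Policy Search (REMPS) tilts the current stationary distribution towards high rewards and projects the result onto a class of policies and configurations. Its exact projection loses at most $\sqrt{2A}$, where $A$ is the KL approximation error, but it is intractable and is relaxed in practice. We determine the cost of tractability for one discounted step, with horizon $H=1/(1-\gamma)$ and rewards in $[-1,1]$ observed only on samples. We prove that fitting policy and configuration separately loses at most $(2+o(1))\sqrt{2HA}$ as $H\to\infty$ and $HA\to0$, and half as much for convex log-linear classes. Both constants are optimal among polynomial-time projections, even with known dynamics. The log-linear lower bound assumes one-way functions and i.i.d. transitions. The general one assumes decisional Diffie–Hellman and allows complete trajectories, with a horizon and a trust region that grow slowly with the instance. Both hold unconditionally when the model is a black box.

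## 1. Introduction

A Configurable Markov Decision Process (Conf-MDP, Metelli et al., 2018) lets a learner tune the transition model along with the policy. Metelli, Ghelfi & Restelli (2019), henceforth MGR, proposed REMPS for this problem, building on REPS (Peters et al., 2010). A step of REMPS first finds the best distribution $d'$ over transitions in a KL ball. It then *projects* $d'$ onto the available policy-configuration pairs.

The finite-sample theorem of MGR concerns the projection $\mathrm{PROJ}_d$, which matches stationary distributions. Its approximation term does not depend on the horizon. Since stationary densities are rarely computable, MGR also propose relaxations that fit only one-step conditionals. This raises a question: can a tractable projection retain the guarantee of $\mathrm{PROJ}_d$, and if not, how close can it come?

We show that the worst-case price is a factor of order $\sqrt H$. The simplest relaxation of MGR, $\mathrm{PROJ}_{\pi,p}$, pays the least possible price, including the leading constant. The obstruction is computational, since $\mathrm{PROJ}_d$ solves our hard instances with polynomially many samples. The upper bound also needs a new argument. MGR analyze the relaxations by treating $d'$ as a stationary distribution, and we give an example in which this fails.

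The closest work is that of Rohatgi et al. (2025) on misspecified imitation learning. In squared Hellinger distance between trajectory laws, they show that objectives made of one-step losses incur an approximation factor $\Omega(H)$. For arbitrary efficient learners of autoregressive linear models, they exclude the subpolynomial factors $e^{(\log H)^{1-\Omega(1)}}$. Our problem measures misspecification on stationary distributions, and we do not close the gap in their model. In ours, the lower bound against all efficient algorithms reaches the full factor, which is $H$ on the squared scale, and its constant is exact.

Other computational barriers in RL concern optimization over mixtures of policies (Banijamali et al., 2018) and exploration (Golowich et al., 2024). Our instances require neither, and one has just three candidate policies. To make trajectories uninformative we adapt an idea from the statistical lower bound of Jia et al. (2024), letting the sampling policy repeatedly redraw the state. Our upper bound uses the performance difference identity (Kakade & Langford, 2002) and a total-variance argument in the style of Azar et al. (2013). For targets generated by a policy, a related horizon analysis of likelihood fitting is given by Foster et al. (2024).

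Section 2 fixes the notation and Section 3 defines the projection problem. Section 4 gives the upper bound, the two lower bounds and a converse concerning the cryptographic assumption. Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Preliminaries

A Conf-MDP has states $\mathcal S$, actions $\mathcal A$, an initial law $\mu$, a reward $r(s,a,s')\in[-1,1]$, a policy space $\Pi$ and a space $\mathcal P$ of transition models. We take $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$.

The stationary distribution $d_{\pi,p}$ is the mixture of the laws of $(s_t,a_t,s_{t+1})$ with weights $(1-\gamma)\gamma^t$. For every bounded $\varphi$ it satisfies
$$\mathbb E_{d_{\pi,p}}\varphi(s)=(1-\gamma)\,\mathbb E_\mu\varphi+\gamma\,\mathbb E_{d_{\pi,p}}\varphi(s').\tag{1}$$
We write $J_d=\mathbb E_d\,r$ and $J_{\pi,p}=J_{d_{\pi,p}}$.

Let $(\pi_0,p_0)$ be the current pair and $d_0$ its stationary distribution. The optimization phase of REMPS produces a temperature $\eta>0$ and the target
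$$d'\propto d_0\,e^{r/\eta}.$$
This target maximizes $J_d$ subject to $D_{\rm KL}(d\|d_0)\le\kappa$, where $\kappa=D_{\rm KL}(d'\|d_0)$. The *approximation error* of the class and the *loss* of a pair are
$$A=\inf_{\pi\in\Pi,\,p\in\mathcal P}D_{\rm KL}(d'\|d_{\pi,p}),\qquad \mathcal L(\pi,p)=J_{d'}-J_{\pi,p}.$$

We call the class *log-linear* if $\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)e^{\theta^\top\phi(s,a)}$ and $p_\omega(s'|s,a)\propto p_{\rm ref}(s'|s,a)e^{\omega^\top\psi(s,a,s')}$, with bounded features and compact convex parameter sets.

## 3. The Projection Problem

### 3.1. Exact and Separate Projections

The exact projection $\mathrm{PROJ}_d$ minimizes $D_{\rm KL}(d'\|d_{\pi,p})$. Let $\pi'$ and $p'$ be the conditionals of $d'$. The separate projection $\mathrm{PROJ}_{\pi,p}$ minimizes
$$\ell(\pi,p)=\mathbb E_{d'}\big[D_{\rm KL}(\pi'(\cdot|s)\|\pi(\cdot|s))+D_{\rm KL}(p'(\cdot|s,a)\|p(\cdot|s,a))\big].$$
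By the chain rule, $\ell(\pi,p)\le D_{\rm KL}(d'\|d_{\pi,p})$.

A solution is *$\varepsilon$-accurate* if its objective is within $\varepsilon$ of the infimum. By Pinsker's inequality, an $\varepsilon$-accurate solution of $\mathrm{PROJ}_d$ has
$$\mathcal L\le\sqrt{2(A+\varepsilon)}.\tag{2}$$
From samples, both projections are maximum likelihood fits with weights $e^{r_i/\eta}$. The following routine estimate controls their accuracy.

**Proposition 3.1.** *Suppose that the class has $M$ pairs and that $d'/d_0\le W$. Suppose also that $|\log(d_{\pi,p}/d_0)|$ and $|\log(\pi p/\pi_0p_0)|$ are at most $B$, $d_0$-almost surely. With $N$ i.i.d. transitions from $d_0$, with probability at least $1-\zeta$, both empirical projections are $\varepsilon$-accurate for $\varepsilon=2WB\sqrt{2\log(4M/\zeta)/N}$.*

### 3.2. Efficient Projections

Instances are indexed by a size $n$, and their states and actions are strings of length $\mathrm{poly}(n)$. A *projection* is any randomized algorithm that receives $\gamma,\eta,\kappa$, the model and the data, and returns a member of $\Pi\times\mathcal P$.

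The data come from the current pair. They consist of either i.i.d. *transitions* from $d_0$, as in MGR, or complete *trajectories*. As in MGR's Algorithm 1, rewards are available only on the data. We consider two kinds of access to the model.

- An *efficient* projection runs in time $\mathrm{poly}(n)$. It is given polynomial-time code that samples and evaluates every $\pi(\cdot|s)$ and $p(\cdot|s,a)$ in the class.
- A *black-box* projection may call these routines at arguments of its choice, but cannot read their code. It uses $\mathrm{poly}(n)$ calls and samples, and unlimited computation.

Real numbers are handled to $\mathrm{poly}(n)$ bits, and we suppress the resulting exponentially small errors.

Our instances use bit commitments. These are polynomial-time maps $\mathrm{Com}_K(z;u)$ of a public key $K$, a bit $z$ and uniform randomness $u$. A key is *binding* if the two bits have disjoint sets of commitments. It is *lossy* if the law of $\mathrm{Com}_K(z;u)$ does not depend on $z$. We use two standard facts, in which indistinguishability is against polynomial-time algorithms.

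**(C1)** If one-way functions exist, there is a scheme whose keys are binding except with probability $2^{-n}$, and for which $(K,\mathrm{Com}_K(0;u))$ and $(K,\mathrm{Com}_K(1;u))$ are indistinguishable (Naor, 1991; Håstad et al., 1999).

**(C2)** Under the decisional Diffie–Hellman (DDH) assumption, there is a scheme with efficiently samplable binding and lossy keys, and the two types of key are indistinguishable (Naor & Pinkas, 2001; Bellare et al., 2009). Appendix A.4 recalls it.

## 4. Theoretical Analysis

Table 1 summarizes the results of this section.

*Table 1. Leading term of the worst-case loss as $H\to\infty$ and $HA\to0$. The lower bounds hold with probability $1/2-o(1)$.*

| Class | $\mathrm{PROJ}_d$ | $\mathrm{PROJ}_{\pi,p}$ | Any efficient projection | Setting of the lower bound |
|---|---|---|---|---|
| Log-linear | $\le\sqrt{2A}$ | $\le\sqrt{2HA}$ | $\ge\sqrt{2HA}$ | transitions, one-way functions |
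| Arbitrary | $\le\sqrt{2A}$ | $\le2\sqrt{2HA}$ | $\ge2\sqrt{2HA}$ | trajectories, DDH |

### 4.1. Performance Bound for the Separate Projection

The first result holds on general state and action spaces, and it does not require $d'$ to satisfy (1).

**Theorem 4.1.** *Let $(\hat\pi,\hat p)$ be an $\varepsilon$-accurate solution of $\mathrm{PROJ}_{\pi,p}$. Then*
$$\mathcal L(\hat\pi,\hat p)\le\|d'-d_{\hat\pi,\hat p}\|_1\le\sqrt{2A}+\sqrt{2H}\,\big(c\sqrt A+\sqrt\varepsilon\big)+71H(A+\varepsilon),$$
*where $c=2$ for arbitrary classes and $c=1$ for log-linear classes.*

The $L^1$ distance is at most 2, and $\min\{2,71x\}\le\sqrt{142x}$. Hence $\mathcal L\le17\sqrt{H(A+\varepsilon)}$ in every regime.

### 4.2. Lower Bound from Transitions

Fix constants $\gamma\in(0,1)$ and $0<\lambda\le\bar\theta$. Draw a key from (C1), conditioned to be binding, and an independent uniform sign $\sigma$. In this instance we write bits as $\pm1$.

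At the initial state $s_0$ the agent chooses an action $(b,u)$ and moves to the absorbing state $\mathrm{Com}_K(b;u)$. The policy $\pi_\theta$, for $|\theta|\le\bar\theta$, draws $u$ uniformly and $b$ with probability $e^{\theta b}/(2\cosh\theta)$. Elsewhere it acts uniformly. The first transition has reward 0, and each later one has reward $\sigma b$, where $b$ is the bit committed in the state. The current parameter is $\theta=0$, and $\eta=1/\lambda$.

**Theorem 4.2.** *Assume that one-way functions exist. This one-parameter log-linear instance satisfies*
$$\kappa\le\frac{\lambda^2}2,\qquad \frac{d'}{d_0}\le\frac2\gamma,\qquad HA\le\frac{\tanh^2\lambda}{\gamma(1+\operatorname{sech}\lambda)}.$$
*With probability at least $1/2-o(1)$ as $n\to\infty$, any given efficient projection from transitions fails to improve on the current pair and has*
$$\mathcal L\ge\gamma\tanh\lambda\ge\sqrt{\gamma^3(1+\operatorname{sech}\lambda)\,HA}.$$

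Probabilities in our lower bounds are over the instance, the data and the algorithm. As $\gamma\to1$ and $\lambda\to0$, the last expression is $(1-o(1))\sqrt{2HA}$, which matches Theorem 4.1 with $c=1$. Appendix A.3 also verifies the next three remarks.

**Remark 4.1 (The hypotheses of MGR).** MGR's finite-sample theorem uses the supremum $A_{\sup}$ of $A$ over all temperatures. The instance satisfies the assumptions of that theorem, and $A_{\sup}\le\log(1/\gamma)+e^{-2\bar\theta}$. Take $\lambda=1$ and $\bar\theta=\log H$, with $H$ large. Their approximation term is then $O(H^{-1/2})$, while efficient projections lose a constant. So the factor $\sqrt H$ is also necessary with $A_{\sup}$ in place of $A$.

**Remark 4.2 (The tilt need not be stationary).** Here the conditionals of $d'$ equal those of $d_0$ at every temperature, although $d'\ne d_0$. This contradicts MGR's Corollary 3.1, by which these conditionals induce $d'$. It also contradicts their Corollary A.1, whose bound for the relaxed projections tends to zero on this instance. Both contradictions already occur with the three-state choice $\mathrm{Com}(b;u)=b$. For $\mathrm{PROJ}_{\pi,p}$, Theorem 4.1 is a replacement.

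**Remark 4.3 (Configuring the environment).** The parameter can be placed in the transition model, leaving the agent a single action. The bounds then hold with $\gamma$ replaced by $\gamma^2$, and $H$ by $1/(1-\gamma^2)\ge H/2$.

### 4.3. Lower Bound from Trajectories

A single trajectory solves the previous instance, because it links the first action to the later rewards. We now cut this link while keeping $d'$ exactly representable after the first step.

Fix $\delta\in(0,1/2]$ and let $n$ be large. Set
$$\alpha=\frac{1+\delta}2,\qquad L=\lceil\log^2n\rceil,\qquad\nu=L^{-2}.$$
Let $H=H(n)$ be an efficiently computable integer with $H/L\to\infty$, for example $\lceil\log^3n\rceil$ or $n$. Draw $j\in\{1,2\}$ uniformly. From (C2), draw a binding key $K_j$ and an independent lossy key $K_{3-j}$.

The states are $s_0$ and the triples $(t,y_1,y_2)$, where $t\in\{1,\dots,L+1\}$ counts time. States with $t=L+1$ are absorbing. An action consists of an operation and two strings $u_1,u_2$. The operation *keep* preserves $y_1,y_2$. The operation $z_1z_2\in\{00,01,10,11\}$ overwrites them with $y_i=\mathrm{Com}_{K_i}(z_i;u_i)$.

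This deterministic model is the only member of $\mathcal P$, and $\Pi=\{\pi_0,\pi_1,\pi_2\}$. Each policy draws $u_1,u_2$ uniformly and, independently, an operation from Table 2.

*Table 2. Probabilities of the operations.*

| Time | Operations | $\pi_0$ (current) | $\pi_1$ | $\pi_2$ |
|---|---|---|---|---|
| $0$ | $10,\ 01,\ 11$ | $1-\alpha,\ 1-\alpha,\ \delta$ | $\alpha-\nu,\ 1-\alpha,\ \nu$ | $1-\alpha,\ \alpha-\nu,\ \nu$ |
| $1,\dots,L-1$ | keep, $11,\ 00$ | $\frac12,\ \frac\alpha2,\ \frac{1-\alpha}2$ | $1-\nu,\ \nu\alpha,\ \nu(1-\alpha)$ | as $\pi_1$ |
| $L$ | keep, $00$ | $\frac1n,\ 1-\frac1n$ | $1-\nu,\ \nu$ | as $\pi_1$ |
| $>L$ | keep | $1$ | $1$ | $1$ |

Let $d_i$ be the stationary distribution of $\pi_i$. On the support of $d_0$, define $w=(d_1+d_2)/(2d_0)$ at time 0 and $w=d_j/d_0$ at later times. Set
$$r=\frac{2\log w-\log(n\nu)}{\log(n/\nu)},\qquad\eta=\frac2{\log(n/\nu)},\tag{3}$$
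with $r=0$ off the support.

**Theorem 4.3.** *Assume DDH. This three-policy instance satisfies*
$$|r|\le1,\qquad\frac{d'}{d_0}\le n,\qquad\kappa\le\log n,\qquad HA\le\frac{\delta^2}{2(1-\delta^2)}.$$
*With $\mathrm{poly}(n)$ transitions, $\mathrm{PROJ}_d$ has loss $o(1)$ with probability $1-o(1)$. Any given efficient projection, even from complete trajectories, has with probability at least $1/2-o(1)$*
$$\mathcal L\ge2\delta-o(1)\ge2\sqrt{2(1-\delta^2)HA}-o(1).$$

*Proof Sketch.* The final reward depends on the bit under the binding key, and $\pi_j$ is the policy that favors this bit. The policy $\pi_j$ lowers the other bit, but the lossy key removes all trace of that bit from the state. The current policy almost always overwrites the two bits with a common value, so its trajectories do not show which one is rewarded. These overwrites preserve the law of the state, so no reward has to reveal $j$ in order to compensate for them. Identifying $\pi_j$ therefore requires telling the keys apart. The step at time $L$ makes $\pi_0$ a poor choice and spreads the final rewards over nearly all of $[-1,1]$. ∎

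On this instance $\mathrm{PROJ}_{\pi,p}$ is efficient. By Proposition 3.1 and Theorem 4.1, with polynomially many samples it loses at most $2\delta+O(\delta^2)+o(1)$ with high probability. Letting $\delta\to0$ shows that the constant $c=2$ cannot be lowered for any efficient projection required to succeed with probability $2/3$.

### 4.4. The Role of the Cryptographic Assumptions

No assumption is needed if the model can only be queried.

**Theorem 4.4.** *When the commitments are replaced by the random functions of Appendix A.5, the conclusions of Theorems 4.2 and 4.3 hold unconditionally for black-box projections.*

When the code is visible, an assumption is needed. The lower bound of Theorem 4.2 holds, with the same proof, for the finite class $\theta\in\{-\lambda,0,\lambda\}$. For classes of this kind, one-way functions are necessary.

**Proposition 4.1.** *Suppose that one-way functions do not exist. Consider a polynomial-time generator of classes with $\mathrm{poly}(n)$ pairs, whose stationary distributions are sampled by given circuits and satisfy $d_{\pi,p}\le\mathrm{poly}(n)\,d_0$. For every inverse polynomial $\varepsilon$, some efficient projection from transitions has $\mathbb E\mathcal L\le\mathbb E\sqrt{2A}+\varepsilon$ for infinitely many $n$, whatever the rewards.*

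## 5. Discussion and Conclusions

Under standard cryptographic assumptions, the horizon-free guarantee of $\mathrm{PROJ}_d$ does not extend to any efficient projection. In the worst case, as $H\to\infty$ and $HA\to0$, fitting policy and configuration separately is the best that such a projection can do.

The lower bounds concern one step, with an output in the given class and rewards observed only under the current pair. A learner that can evaluate the reward freely, or deploy each candidate, can solve our instances. Theorem 4.2 allows any fixed horizon and arbitrarily small $\kappa$, whereas Theorem 4.3 lets both grow slowly. Some growth of $H$ is needed there: at fixed horizon and accuracy, trajectory importance sampling with polynomially bounded one-step ratios is efficient. We leave open the best factor for trajectories with a small fixed $\kappa$, and the average-reward case.

## References

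Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Banijamali, E., Abbasi-Yadkori, Y., Ghavamzadeh, M., and Vlassis, N. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.

Bellare, M., Hofheinz, D., and Yilek, S. Possibility and impossibility results for encryption and commitment secure under selective opening. In *EUROCRYPT*, 2009.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

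Impagliazzo, R. and Luby, M. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Metelli, A. M., Mutti, M., and Restelli, M. Configurable Markov decision processes. In *ICML*, 2018.

Metelli, A. M., Ghelfi, E., and Restelli, M. Reinforcement learning in configurable continuous environments. In *ICML*, 2019.

Naor, M. Bit commitment using pseudorandomness. *Journal of Cryptology*, 4(2), 1991.

Naor, M. and Pinkas, B. Efficient oblivious transfer protocols. In *SODA*, 2001.

Peters, J., Mülling, K., and Altun, Y. Relative entropy policy search. In *AAAI*, 2010.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

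## A. Proofs and Derivations

### A.1. Proofs of Section 3

*Proof of Proposition 3.1.* Rescaling the weights to $d'/d_0$ and subtracting the log-likelihood of the current pair does not change the maximizers. Each of the $2M$ empirical objective values is then an average of variables in $[-WB,WB]$. By Hoeffding's inequality and a union bound, all are within $\varepsilon/2$ of their means with probability at least $1-\zeta$. Up to constants, these means are $-D_{\rm KL}(d'\|d_{\pi,p})$ and $-\ell(\pi,p)$. ∎

### A.2. Proofs of Section 4.1

Write $\|f\|_P=(\mathbb E_P|f|^2)^{1/2}$. The Hellinger distance, defined by $h(P,R)^2=\int(\sqrt P-\sqrt R)^2$, satisfies $h(P,R)^2\le D_{\rm KL}(R\|P)$. The triangle and Cauchy–Schwarz inequalities give
$$\big|\|f\|_P-\|f\|_R\big|\le\|f\|_\infty\,h(P,R),\tag{4}$$
$$|\mathbb E_Pf-\mathbb E_Rf|\le h(P,R)\,(\|f\|_P+\|f\|_R).\tag{5}$$

**Lemma A.1.** *Let $e=\sqrt{D_{\rm KL}(R\|P)}+\sqrt{D_{\rm KL}(R\|\hat P)}$ and $|f|\le2$. Then $\|P-\hat P\|_1\le\sqrt2\,e$ and*
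$$|\mathbb E_Pf-\mathbb E_{\hat P}f|\le\sqrt2\,e\,(\|f\|_P+2e).$$

*Proof.* The first claim is Pinsker's inequality applied twice. For the second, put $\bar P=(R+2P)/3$. The standard inequality $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ gives $\int(R-P)^2/\bar P\le2D_{\rm KL}(R\|P)$. By Cauchy–Schwarz,
$$|\mathbb E_Rf-\mathbb E_Pf|\le\sqrt{2D_{\rm KL}(R\|P)}\,\max\{\|f\|_R,\|f\|_P\}.$$
The same holds with $\hat P$ in place of $P$. By (4), all three norms are at most $\|f\|_P+2e$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 4.1.* We may assume that $A<\infty$. Let $d^*=d_{\pi^*,p^*}$ satisfy $D_{\rm KL}(d'\|d^*)\le A$. If the infimum is not attained, increase $A$ slightly and take a limit at the end. Then $\ell(\pi^*,p^*)\le A$ and $h(d',d^*)\le\sqrt A$. Put $\bar A=A+\varepsilon$.

**Step 1: the conditionals are close under $d'$.** For an intermediate pair $(\pi^\circ,p^\circ)$, define
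$$e_1(s)=\sqrt{D_{\rm KL}(\pi^\circ(\cdot|s)\|\pi^*(\cdot|s))}+\sqrt{D_{\rm KL}(\pi^\circ(\cdot|s)\|\hat\pi(\cdot|s))}.$$
Define $e_2(s,a)$ in the same way from $p^\circ,p^*,\hat p$, and let $\bar e^2=\mathbb E_{d'}[e_1^2+e_2^2]$.

For an arbitrary class, take $(\pi^\circ,p^\circ)=(\pi',p')$. Minkowski's inequality gives $\bar e\le\sqrt A+\sqrt{A+\varepsilon}$.

For a log-linear class, take $(\pi^\circ,p^\circ)$ to be an exact minimizer of $\ell$. In the parameters, $\ell$ is an affine function plus averaged log-partition functions. Its Bregman divergence at the minimizer is therefore the left side of
$$\mathbb E_{d'}\big[D_{\rm KL}(\pi^\circ\|\pi)+D_{\rm KL}(p^\circ\|p)\big]\le\ell(\pi,p)-\ell(\pi^\circ,p^\circ).$$
The inequality holds for every pair in the class, by first-order optimality on a convex set. Minkowski's inequality now gives $\bar e\le\sqrt A+\sqrt\varepsilon$.

In both cases,
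$$\bar e\le c\sqrt A+\sqrt\varepsilon\qquad\text{and}\qquad\bar e\le2\sqrt{\bar A}.\tag{6}$$

**Step 2: performance difference and variance.** Fix a function $f$ of transitions with $|f|\le1$. Let $V$ be $(1-\gamma)$ times the value function of $(\hat\pi,\hat p)$ for the reward $f$. Define
$$G(s,a,s')=(1-\gamma)f(s,a,s')+\gamma V(s'),\qquad Q(s,a)=\mathbb E_{\hat p(\cdot|s,a)}G.$$
Then $V(s)=\mathbb E_{\hat\pi(\cdot|s)}Q$, and $V,Q,G$ are bounded by 1 in absolute value. Put
$$U_1=Q-V(s),\quad U_2=G-Q,\quad m_1(s)=\mathbb E_{\pi^*(\cdot|s)}U_1,\quad m_2(s,a)=\mathbb E_{p^*(\cdot|s,a)}U_2.$$
Let $m=|m_1|+|m_2|$ and $\bar m=\mathbb E_{d^*}m$. Apply (1) to $d^*$ and $V$, and use $\mathbb E_\mu V=\mathbb E_{d_{\hat\pi,\hat p}}f$. This gives
$$\mathbb E_{d^*}f-\mathbb E_{d_{\hat\pi,\hat p}}f=H\,\mathbb E_{d^*}[U_1+U_2]\le H\bar m.\tag{7}$$

Next let $\bar v^2=\mathbb E_{d^*}[U_1^2+U_2^2]$, and note that
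$$U_1^2+U_2^2=G^2-V(s)^2-2V(s)U_1-2QU_2.$$
Convexity gives $G^2\le1-\gamma+\gamma V(s')^2$. Equation (1) gives $\gamma\,\mathbb E_{d^*}V(s')^2\le\mathbb E_{d^*}V(s)^2$. Conditioning the last two terms on $s$ and on $(s,a)$, respectively, we obtain
$$\bar v^2\le1/H+2\bar m.\tag{8}$$

**Step 3: change of measure.** Let $v_1(s)=\|U_1\|_{\pi^*(\cdot|s)}$, $v_2(s,a)=\|U_2\|_{p^*(\cdot|s,a)}$ and $v=(v_1^2+v_2^2)^{1/2}$. We have $v\le2\sqrt2$ and $\|v\|_{d^*}=\bar v$. Hence (4) gives $\|v\|_{d'}\le\bar v+2\sqrt{2A}$.

The functions $U_1$ and $U_2$ have conditional mean zero under $\hat\pi$ and $\hat p$. Lemma A.1 therefore gives $|m_i|\le\sqrt2\,e_i(v_i+2e_i)$. By Cauchy–Schwarz,
$$\mathbb E_{d'}m\le\sqrt2\,\bar e\,\bar v+4\bar e\sqrt A+2\sqrt2\,\bar e^2.$$

Each $m_i$ is also a difference of two conditional means of $Q$ or of $G$. The first claim of Lemma A.1 thus gives $|m_i|\le\sqrt2\,e_i$, so $\|m\|_{d'}\le2\bar e$. Since $m\le4$, (4) gives $\|m\|_{d^*}\le2\bar e+4\sqrt A$. By (5) and (6),
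$$\bar m\le\mathbb E_{d'}m+4\bar e\sqrt A+4A\le\sqrt2\,\bar e\,\bar v+32\bar A.\tag{9}$$

**Step 4: conclusion.** From (8) and (9), $\bar v^2\le1/H+2\sqrt2\,\bar e\,\bar v+64\bar A$. Hence $\bar v\le H^{-1/2}+2\sqrt2\,\bar e+8\sqrt{\bar A}$. Substituting into (9) and using (6),
$$\bar m\le\sqrt{2/H}\,\bar e+(16+16\sqrt2+32)\bar A\le\sqrt{2/H}\,\bar e+71\bar A.$$
Taking the supremum over $f$ in (7) yields $\|d^*-d_{\hat\pi,\hat p}\|_1\le\sqrt{2H}\,\bar e+71H\bar A$. The theorem follows from (6) and $\|d'-d^*\|_1\le\sqrt{2A}$. ∎

### A.3. Proofs of Section 4.2

*Proof of Theorem 4.2.* For a transition, let $b$ denote the chosen bit at time 0 and the committed bit afterwards. Write $d_\theta$ and $J_\theta$ for the stationary distribution and performance of $\pi_\theta$. With $Z=1-\gamma+\gamma\cosh\lambda$,
$$\frac{d_\theta}{d_0}=\frac{e^{\theta b}}{\cosh\theta},\qquad\frac{d'}{d_0}=\frac{e^{\lambda r}}Z\le\frac2\gamma,$$
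$$J_\theta=\gamma\sigma\tanh\theta,\qquad J_{d'}=\frac{\gamma\sinh\lambda}Z\ge\gamma\tanh\lambda.$$
The derivative of $\kappa$ in $\lambda$ is $\lambda\operatorname{Var}_{d'}(r)\le\lambda$, so $\kappa\le\lambda^2/2$.

After time 0, $\log(d'/d_{\sigma\lambda})=\log(\cosh\lambda/Z)$. At time 0 there is an extra term $-\sigma\lambda b$, which has mean zero under $d'$. Therefore
$$A\le D_{\rm KL}(d'\|d_{\sigma\lambda})=-\log\big(1-(1-\gamma)(1-\operatorname{sech}\lambda)\big).\tag{10}$$
Since $-\log(1-x)\le x/(1-x)$, this is at most $(1-\operatorname{sech}\lambda)/(\gamma H)$. The identity $1-\operatorname{sech}^2\lambda=\tanh^2\lambda$ gives the stated bound on $HA$.

It remains to show that $\sigma$ is hidden. The model, $\eta$, $\kappa$ and the law of the samples at time 0 do not depend on $\sigma$. Any other sample consists of an irrelevant action, a uniform reward $\rho\in\{\pm1\}$ and the state $\mathrm{Com}_K(\sigma\rho;u)$, where $u$ is fresh and unobserved.

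Changing $\sigma$ thus flips the bits inside polynomially many independent commitments. Flipping them one at a time and applying (C1) shows that the two inputs are indistinguishable. Conditioning on a binding key has a negligible effect. Hence the output $\hat\theta$ satisfies $\Pr(\sigma\hat\theta>0)\le1/2+o(1)$. On the complementary event, $J_{\hat\theta}\le0=J_0$ and $\mathcal L\ge\gamma\tanh\lambda$. ∎

*Sample accuracy on this instance.* For both $\mathrm{PROJ}_d$ and $\mathrm{PROJ}_{\pi,p}$, the log-likelihood ratio has the form $\theta f_1-(\log\cosh\theta)f_2$, with fixed functions $|f_1|,|f_2|\le1$. Hoeffding's inequality for the two weighted averages gives accuracy $O(N^{-1/2})$ in probability, uniformly in $n$. For $\mathrm{PROJ}_{\pi,p}$ both functions vanish after time 0, so the fit is an efficiently solvable concave problem in one variable.

*Proof of Remark 4.1.* The spaces are finite, and the weights are at most $2/\gamma$ at every temperature. This gives MGR's moment assumption. The four function classes in their pseudo-dimension assumption lie in the span of the products of $1,b,\log d_0$ with the indicators of the three reward values. Their pseudo-dimensions are therefore at most 9.

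The divergence in (10) is at most $\log(1/\gamma)$ for every $\lambda$. When $\lambda>\bar\theta$, use the parameter $\sigma\bar\theta$ together with $d_{\sigma\lambda}/d_{\sigma\bar\theta}\le1+e^{-2\bar\theta}$. This gives the bound on $A_{\sup}$. ∎

*Proof of Remark 4.2.* The reward is a function of $s$ alone, so tilting leaves both conditionals unchanged. The approximation terms in MGR's Corollary A.1 compare only conditionals, and hence vanish. Its estimation terms tend to zero as $N\to\infty$, because the spaces are finite and the losses are bounded. Both relaxed projections converge to $\theta=0$, whose loss is $J_{d'}>0$. ∎

*Proof of Remark 4.3.* Let $p_\omega$ move from $s_0$ to the state $(b,u)$ with the law previously used by $\pi_\omega$, and from there to $\mathrm{Com}_K(b;u)$. Give both transitions reward 0. The absorbing states now have mass $\gamma^2$, and the proof is otherwise unchanged. ∎

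### A.4. Proofs of Section 4.3

We first recall the scheme in (C2). Let $g,g'$ be random generators of a group of known prime order. A key is $(g,g',g^k,g'^{\,k'})$, and
$$\mathrm{Com}(z;u,u')=\big(g^ug'^{\,u'},\ (g^k)^u(g'^{\,k'})^{u'}g^z\big).$$
If $k=k'$, the second coordinate divided by the $k$-th power of the first is $g^z$, so the key is binding. If $k\ne k'$, the exponents are an invertible affine function of $(u,u')$. The commitment is then uniform, so the key is lossy. DDH states that the two types of key are indistinguishable.

Below, $z_1,z_2$ denote the most recently written bits. The state determines $z_j$.

**Lemma A.2.** *For large $n$, $\nu\le w\le n$. At times $0,\dots,L$, the value of $w$ is a function of the time and the operation, and this function does not depend on $j$. At later times $w=w_{z_j}$, where*
$$w_1=n(1-\nu),\qquad w_0=\frac{1-\alpha(1-\nu)}{1-\alpha/n}\in[1/4,1].$$

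*Proof.* Operations are drawn independently of the commitment randomness. Under each policy, $y_j$ is therefore a commitment to $z_j$ with uniform randomness. By lossiness, $y_{3-j}$ is independent of $y_j$ and has a fixed law. So the law of the state at a given time is determined by $\Pr(z_j=1)$.

At time 1 this probability equals $\alpha$ under $\pi_j$. It equals $1-\alpha+\delta=\alpha$ under $\pi_0$ as well. The operations at times $1,\dots,L-1$ preserve the value $\alpha$. Thus the state laws of $\pi_0$ and $\pi_j$ agree through time $L$, and $w$ is a ratio of operation probabilities:

- At time 0, $w=(1-\nu)/(1-\delta)$ for $10$ and $01$, and $w=\nu/\delta$ for $11$.
- At times $1,\dots,L-1$, $w=2(1-\nu)$ for *keep* and $w=2\nu$ otherwise.
- At time $L$, $w=n(1-\nu)$ for *keep* and $w=\nu/(1-1/n)$ otherwise.

After time $L$, $\Pr(z_j=1)$ is $\alpha(1-\nu)$ under $\pi_j$ and $\alpha/n$ under $\pi_0$. This gives $w_1$ and $w_0$. All the listed values lie in $[\nu,n]$ for large $n$. ∎

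*Proof of Theorem 4.3.*

**The target.** Every policy gives time 0 the mass $1-\gamma$, so $wd_0$ is a probability distribution. By (3), $e^{r/\eta}\propto w$, and hence $d'=wd_0$. Lemma A.2 gives $|r|\le1$ and $\kappa\le\log n$. The law of $w$ under $d_0$ does not depend on $j$, so neither does $\kappa$.

**Approximation error.** The distributions $d'$ and $d_j$ differ only at time 0. There $d'$ gives the operations $10,01,11$ the conditional probabilities $\frac{1-\nu}2,\frac{1-\nu}2,\nu$. For $\nu<\delta$,
$$HA\le H\,D_{\rm KL}(d'\|d_j)=-\frac{1-\nu}2\log\Big(1-\Big(\frac{\delta-\nu}{1-\nu}\Big)^2\Big)\le\frac{\delta^2}{2(1-\delta^2)}.$$

**Loss of the other two policies.** The gap between the two final rewards is $\Delta=\eta\log(w_1/w_0)$. Since $\log(1/\nu)=O(\log\log n)$, we have $\Delta\to2$. Also $\gamma^{L+1}\to1$ and $(1-\nu)^L\to1$.

The distributions $d'$ and $d_{3-j}$ collect the same expected reward through time $L$. At time 0, the operations $10$ and $01$ have equal rewards, and $11$ has probability $\nu$ under both. At times $1,\dots,L$, the laws of the operations coincide.

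At time 1, $\Pr(z_j=1)$ is smaller under $\pi_{3-j}$ than under $\pi_j$ by $\delta-\nu$. Each of the next $L$ operations multiplies this difference by $1-\nu$. Hence
$$\mathcal L(\pi_{3-j})=\gamma^{L+1}(1-\nu)^L(\delta-\nu)\Delta\longrightarrow2\delta.$$
For the current policy,
$$\mathcal L(\pi_0)\ge\gamma^{L+1}\alpha(1-\nu-1/n)\Delta-2(1-\gamma^{L+1})\longrightarrow1+\delta>2\delta.$$
Every output other than $\pi_j$ therefore loses at least $2\delta-o(1)$.

**The index $j$ is hidden.** Consider a simulator that receives only $(K_1,K_2)$. It runs $\pi_0$ for $N$ trajectories and remembers the bits it writes. It computes rewards through time $L$ from the operations, using Lemma A.2. It computes the final rewards from $w_{z_1}$. Later steps only repeat the final state and reward, so they can be generated on demand.

The true final rewards use $w_{z_j}$. Every overwrite after time 0 sets $z_1=z_2$. A simulated trajectory can thus be wrong only if all its operations at times $1,\dots,L-1$ are *keep*. For either value of $j$, the simulated input is within total variation $N2^{1-L}=o(1)$ of the true input, since $N$ is polynomial.

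The simulator is efficient and does not use $j$. Two applications of (C2) show that the key pairs (binding, lossy) and (lossy, binding) are indistinguishable. An efficient projection therefore returns $\pi_j$ with probability at most $1/2+o(1)$.

**The exact projection succeeds.** Under all three policies, $\Pr(z_j=1)\in[1/4,3/4]$ at times $1,\dots,L$. With Table 2, this places every ratio $d_i/d_0$ and $\pi_i/\pi_0$ in $[\nu/3,3n]$. Proposition 3.1 applies with $M=3$, $W=n$ and $B=O(\log n)$. Since $A=O(1/H)\to0$, (2) gives loss $o(1)$ with $N=n^3$ and $\zeta=1/n$. ∎

### A.5. Proofs of Section 4.4

Let the commitment randomness and the commitments both range over a set $Y$ of size $2^n$. We use two random functions.

- A *binding oracle* splits $Y$ uniformly into halves $Y_0,Y_1$. Independently for each $z$, $\mathrm{Com}(z;\cdot)$ is a uniform two-to-one map onto $Y_z$.
- A *lossy oracle* takes $\mathrm{Com}(0;\cdot)$ and $\mathrm{Com}(1;\cdot)$ to be independent uniform permutations of $Y$.

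**Lemma A.3.** *For an algorithm making $T$ adaptive queries, the output laws under the two oracles are within total variation $2T^2/2^n$.*

*Proof.* Each oracle can be generated by drawing a random perfect matching of the inputs $(z,u)$ and labeling the matched pairs by a uniform bijection with $Y$. Any two fixed inputs are matched with probability at most $1/(2^n-1)$.

Consider an ideal run that answers distinct queries with uniformly random distinct labels, independently of the matching. Either real run can be coupled to agree with it until two matched inputs are queried. This has probability at most $\binom T2/(2^n-1)\le T^2/2^n$. The triangle inequality completes the proof. ∎

*Proof of Theorem 4.4.* The calculations of $A$, $\kappa$ and the losses used only binding and lossiness, so they still hold. Each call to the model can be answered with at most one query to each oracle.

For Theorem 4.2, the data for a given $\sigma$ can be generated with $N$ queries, by drawing each reward before its commitment. The data generator and the projection together form an algorithm with polynomially many queries. With a lossy oracle, its output is independent of $\sigma$. By Lemma A.3, with a binding oracle it identifies $\sigma$ with probability at most $1/2+o(1)$.

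For Theorem 4.3, the simulator makes at most $N(L+1)$ queries to each oracle. Two applications of Lemma A.3 replace the two applications of (C2). ∎

*Proof of Proposition 4.1.* We use the following theorem of Impagliazzo & Luby (1989). Suppose that one-way functions do not exist. For every polynomial-time sampler $F$ with random coins $u$, and every inverse polynomial $\xi$, there is an efficient randomized inverter $I$ such that, for infinitely many $n$, the pair $(I(F(u)),F(u))$ is within total variation $\xi$ of $(u,F(u))$.

List the stationary distributions as $d_0,\dots,d_{M-1}$, repeating $d_0$ so that $M$ is a power of two. Let $W=\mathrm{poly}(n)$ satisfy $d_i\le Wd_0$. Let $F$ generate a class, draw a uniform index $i$ and a sample $x\sim d_i$, and output the class and $x$.

The posterior probability of $i$ is $q_i(x)=d_i(x)/\sum_kd_k(x)$. It satisfies $q_0\ge\tau:=1/(MW)$ and $d_i/d_0=q_i/q_0$. Estimate $q_i(x)$ by the frequency $\hat q_i(x)$ of the index $i$ in $R$ runs of $I$. Since $d_0$ is at most $M$ times the uniform mixture, averaging over the class and $x\sim d_0$ gives
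$$\mathbb E|\hat q_i-q_i|\le M\xi+R^{-1/2}.$$

The weight $\hat q_i/\max\{\hat q_0,\tau\}$ differs from $d_i/d_0$ by at most $\tau^{-2}(|\hat q_i-q_i|+|\hat q_0-q_0|)$. Averaging the $N$ observed rewards with these weights gives estimates $\hat J_i$ with
$$\mathbb E|\hat J_i-J_{d_i}|\le2\tau^{-2}(M\xi+R^{-1/2})+WN^{-1/2}.$$
Polynomial choices of $1/\xi$, $R$ and $N$ make this at most $\varepsilon/(2M)$. The pair with the largest estimate is then within $\varepsilon$ of $\max_iJ_{d_i}$ in expectation. Finally, Pinsker's inequality gives $\max_iJ_{d_i}\ge J_{d'}-\sqrt{2A}$. ∎
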